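\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adversarial Training of Kernel SVM at Near-Optimal\\
Margin-Dependent Cost via Multiscale Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training of a kernel support vector machine (SVM) against feature-space perturbations is a nonsmooth convex problem. The convergence theorem of Wu, Hu and Gu (2021) gives squared error $O(1/T)$ at each fixed input after $T$ doubly stochastic iterations. These iterations cost $\Theta(T^2)$ feature evaluations, and the analysis needs an active hinge and a lower bound on the norm of the iterates. In this paper, we propose ma-SVM, which attains squared error $O(1/T)$ in the kernel norm for every data distribution, and whose cost adapts to the mass of examples near the hinge of the optimal classifier. Specifically, we keep sketches of the model at many resolutions, refine each margin until its sign is known, and damp the update according to the work spent on it. If the mass within distance $u$ of the hinge is $O(u^\alpha)$, where $0\le\alpha\le1$, the expected total cost is $\widetilde O(T^{2/(1+\alpha)})$, and $\alpha$ need not be known. Thus a bounded margin density brings the cost from quadratic to nearly linear, with no condition on the dimension or on the spectrum of the kernel. Finally, we prove that for every $\alpha$ the exponent is optimal among algorithms that access the inputs through kernel evaluations.
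\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Result}&\textbf{Error measure}&\textbf{Extra conditions}&\textbf{Total cost}\\
\midrule
adv-SVM \citep{wu}&fixed input&active hinge, spectral bound&$\Theta(T^2)$\\
Exact SGD \citep{rakhlin}&kernel norm&none&$O(T^2)$\\
\midrule
\textbf{ma-SVM} (Theorem \ref{thm:adaptive})&kernel norm&none&$\min\{\widetilde O(s_T^{-2}),O(T^2)\}$\\
\textbf{ma-SVM} (Corollary \ref{cor})&kernel norm&margin exponent $\alpha$&$\widetilde O(T^{2/(1+\alpha)})$\\
\textbf{ma-SVM} (Corollary \ref{cor})&kernel norm&bounded margin density&$\widetilde O(T)$\\
Lower bound (Theorem \ref{thm:lower})&uniform norm&margin exponent $\alpha$&$\Omega(T^{2/(1+\alpha)})$\\
\bottomrule
\end{tabular}
\caption{Kernel or feature evaluations spent to reach squared error $O(1/T)$. The scale $s_T\in[1/T,1/\sqrt T]$ is defined in Eq.~\eqref{eq:psi}. The notation $\widetilde O$ hides powers of $\log T$. The regularization parameter and the perturbation radius are fixed.}
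\label{tab}
\end{table}

Small, deliberately chosen changes of an input can alter the prediction of a trained classifier. This happens for neural networks \citep{goodfellow} and for SVMs \citep{biggio}. Adversarial training \citep{madry} answers the threat by minimizing the largest loss over a neighborhood of each example.

For a kernel SVM, the neighborhood can be enclosed in a ball of the feature space \citep{xu}, and the largest loss over that ball has a closed form. \citet{wu} minimize the resulting objective by doubly stochastic gradients (DSG) \citep{dai}. The main theorem for their algorithm, adv-SVM, states that $\E|f_{T+1}(x)-f_*(x)|^2=O(1/T)$ for each fixed $x$, where $f_*$ is the optimal solution.

This theorem has three limitations. First, its derivation treats only the case of a positive hinge, and it uses a spectral assumption to bound the norms of the iterates from below. Second, an attacker picks $x$ after seeing the model, which a bound for fixed $x$ does not cover. Third, iteration $t$ evaluates about $t$ features, so the total cost is $\Theta(T^2)$. Ordinary stochastic gradient descent (SGD) with exact kernel values already removes the first two limitations, by the theory of strongly convex optimization \citep{rakhlin}. It leaves the third in place: as a function of the total work $W$, both methods guarantee squared error $O(W^{-1/2})$.

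In this paper, we address the total cost and propose margin-adaptive SVM (ma-SVM). A subgradient of the hinge depends only on a sign, and far from the hinge a very small sketch of the model reveals that sign. The difficulty is that the iterates may bring many examples close to the hinge even when the optimum does not. We therefore move the coefficient of an example slightly away from $0$ or $1$, by an amount that grows with the work spent on it. If an expensive example is far from the hinge at the optimum, this damping lowers a potential function enough to pay for the work. A single inequality then bounds both the error and the running time. Table~\ref{tab} compares the results.

Our contributions are the following.
\begin{itemize}
\item We prove $\E\|f-f_*\|^2=O(1/T)$ for every distribution, at an expected cost determined by the margins of $f_*$ alone. The cost is never more than $O(T^2)$. With a bounded margin density it is $\widetilde O(T)$, so the squared error after work $W$ improves to $\widetilde O(1/W)$.
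\item We show that the norm of the model, which enters every adversarial margin, can be tracked within the same budget, however small that norm becomes.
\item We prove a matching lower bound, up to logarithms, for every margin exponent. It holds for the Gaussian kernel and every nontrivial perturbation radius.
\end{itemize}

\section{Related Work}

We list the closest results and the ideas that we borrow.
\begin{itemize}
\item \textbf{Adversarial kernel training.} The objective is that of \citet{wu}, which builds on \citet{xu}. \citet{ribeiro} study its analogue for the squared loss and solve it by repeated kernel ridge regression. \citet{yadav} study a different objective, obtained by linearizing in the input space.
\item \textbf{Stochastic and low-rank solvers.} Kernel Pegasos \citep{pegasos} and DSG \citep{dai} spend up to order $t$ evaluations in iteration $t$. Random features \citep{sun} and Nystr\"om subspaces \citep{dellavecchia} give savings for the hinge loss under eigenvalue decay, which we do not assume. Our outer iteration is weighted dual averaging \citep{nesterov,xiao}.
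\item \textbf{Kernel thinning.} Our sketch is a streaming form of Compress \citep{shetty}, built from kernel halving \citep{dwivedi} and the self-balancing walk \citep{alweiss}. Lemma~\ref{lem:sketch} is essentially due to these authors. We include its proof because our stream depends on the earlier choices of the sketch. Thinning has also been used inside mean field Langevin dynamics \citep{chen}.
\item \textbf{Adaptive precision.} \citet{pelossof} stop the evaluation of a margin in Pegasos once its sign is evident. Refinement near a threshold is also established in nested simulation \citep{broadie} and in stochastic approximation of quantiles \citep{crepey}. Our damped coefficient has the same order of tails as the derivative of the classical smoothing $(m+\sqrt{m^2+s^2})/2$ of the hinge; see \citet{mangasarian}. To our knowledge, its use to pay for the evaluation cost is new.
\item \textbf{Lower bounds.} \citet{cesa} prove worst-case bounds for learning with a budget of kernel evaluations, and \citet{fernandez} do so for ridge regression and clustering. We use this query model and the idea of hidden blocks. Our instances must in addition obey a prescribed margin condition for the adversarial objective.
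\end{itemize}

\section{Background}

In this section, we recall the objective and fix the cost model.

\subsection{Adversarial Training on Kernel SVM}

Let $k$ be a kernel with reproducing kernel Hilbert space $\HH$, norm $\|\cdot\|$ and feature map $\phi(x)=k(x,\cdot)$. Examples $z=(x,y)$ with $y=\pm1$ follow a distribution $\PP$, which may be the uniform distribution on a training set. Define the \emph{slack}
\[
m_f(z)=1-y(f(x)+b)+\epsilon'\|f\|.
\]
By the Cauchy--Schwarz inequality, $[m_f(z)]_+$ is the largest hinge loss over perturbations of $\phi(x)$ of norm at most $\epsilon'$. For $C>0$, the objective is
\begin{equation}\label{eq:obj}
R(f)=\tfrac12\|f\|^2+C\,\E[m_f(z)]_+ .
\end{equation}
As in the algorithm and the convergence analysis of \citet{wu}, the offset $b$ is fixed. The function $R$ is strongly convex. We write $f_*$ for its minimizer and $m_*=m_{f_*}$.

\subsection{Cost Model}

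One unit of cost is a kernel evaluation, a draw from $\PP$, a uniform random number, or an elementary operation on real numbers. For the Gaussian and Laplacian kernels on $\mathbb R^d$, a kernel value and a random Fourier feature both take $O(d)$ time, so the costs in Table~\ref{tab} are comparable. Our algorithm uses kernel values and no random features.

\section{Learning Strategy of ma-SVM}

In this section, we describe one run of $T\ge2$ iterations. Its precision is set by an integer $J$ with $0\le J\le\lceil\log_4T\rceil$. Put
\[
g=4^J,\qquad \lambda=6\ln(4T),\qquad \ell_0=-\lceil\log_4T\rceil,\qquad
r_{t,\ell}=2^{-\ell}/\sqrt t\quad(\ell_0\le\ell\le J).
\]

\paragraph{Dual Averaging.}
Iteration $t$ draws $z_t\sim\PP$ and selects $a_t\in[0,1]$. Let
\[
c_t=t\,a_ty_t,\qquad V_t=\sum_{i\le t}c_i\phi(x_i),\qquad S_t=\sum_{i\le t}|c_i|,\qquad W_t=\frac{t(t+1)}2 .
\]
These coefficients define the reference iterate
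\begin{equation}\label{eq:h}
v_t=\frac{CV_t}{W_t},\qquad \beta_t=\frac{C\epsilon'S_t}{W_t},\qquad
h_{t+1}=\Big[1-\frac{\beta_t}{\|v_t\|}\Big]_+v_t ,
\end{equation}
where $v_0=0$, $\beta_0=0$, and $h_{t+1}=0$ whenever $v_t=0$. The \emph{exact method} takes $a_t=\ind\{m_{h_t}(z_t)>0\}$. It costs $O(T^2)$, because
\begin{equation}\label{eq:normrec}
\|V_t\|^2=\|V_{t-1}\|^2+2c_tV_{t-1}(x_t)+c_t^2k(x_t,x_t).
\end{equation}
To be faster, we approximate both $V_{t-1}(x_t)$ and $\|V_t\|$.

\paragraph{Random Sketches.}
An \emph{atom} is a vector $c\phi(x)$, stored as the pair $(c,x)$. A sketch with parameter $p>0$ holds atoms in buffers $B_0,B_1,\dots$, which are initially empty and are updated by Algorithm~\ref{alg:insert}. Its value is the sum of its atoms. For each level $\ell\in\{\ell_0,\dots,J\}$ we keep a sketch $\widetilde V^\ell_t$ of $V_t$ with parameter $p_\ell=8\lambda^34^\ell$.

\begin{algorithm}[t]
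\caption{\textbf{Insert}$(u)$ at time $t$, where $n_j=\lceil p2^j\rceil$}
\label{alg:insert}
\begin{algorithmic}[1]
\STATE Add $u$ to $B_0$ and set $j=0$.
\WHILE{$B_j$ holds at least $2n_j$ atoms}
\STATE Remove its oldest $2n_j$ atoms $u_1,u_1',\dots,u_{n_j},u_{n_j}'$. Set $e_0=0$ and $\Lambda=4^{j+1}\lambda t^2$.
\FOR{$i=1,\dots,n_j$}
\STATE Set $d_i=u_i-u_i'$. Draw $\eta_i\in\{\pm1\}$ whose mean is $-\ip{e_{i-1}}{d_i}/\Lambda$ clipped to $[-1,1]$.
\STATE Set $e_i=e_{i-1}+\eta_id_i$. Add $2u_i$ to $B_{j+1}$ if $\eta_i=1$, and add $2u_i'$ otherwise.
\ENDFOR
\STATE Increase $j$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\paragraph{Norm Tracking.}
Let $\epsilon'>0$ and $M=\lceil256\lambda g/\epsilon'^2\rceil$. After $a_t$ is chosen, we draw $M$ independent indices $i<t$ with probabilities $|c_i|/S_{t-1}$. Let $Y_t$ be the average of $y_ik(x_i,x_t)$ over them, with $Y_1=0$. Starting from $U_0=0$, set
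\begin{equation}\label{eq:track}
\begin{aligned}
U_t&=U_{t-1}+2c_tS_{t-1}Y_t+c_t^2k(x_t,x_t),&
\hat\nu_t&=\sqrt{\max\{U_t,(\epsilon'S_t)^2\}},\\
\kappa_t&=\frac C{W_t}\Big(1-\frac{\epsilon'S_t}{\hat\nu_t}\Big),&
\varrho_t&=\frac C{W_t}(\hat\nu_t-\epsilon'S_t).
\end{aligned}
\end{equation}
The computed iterate is $f_{t+1}=\kappa_tV_t$, and $\varrho_t$ estimates $\|h_{t+1}\|$. If $\epsilon'=0$, we skip this step and take $\kappa_t=C/W_t$ and $\varrho_t=0$, so that $f_{t+1}=h_{t+1}$.

\paragraph{Update Rules.}
For $\ell=\ell_0,\ell_0+1,\dots$ in turn, we compute
\begin{equation}\label{eq:mhat}
\hat m_{t,\ell}=1-y_t\big(\kappa_{t-1}\widetilde V^\ell_{t-1}(x_t)+b\big)+\epsilon'\varrho_{t-1}.
\end{equation}
We stop as soon as $|\hat m_{t,\ell}|>Cr_{t,\ell}$ or $\ell=J$, and call this level $\ell_t$. With $q_t=2^{\ell_t-J}$, the damped coefficient is
\begin{equation}\label{eq:a}
a_t=\begin{cases}1-q_t^2/2&\text{if }\hat m_{t,\ell_t}>0,\\ q_t^2/2&\text{otherwise.}\end{cases}
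\end{equation}
Since $a_t>0$, all denominators in Eq.~\eqref{eq:track} are positive. We also record the \emph{charge} $\chi_t=1/(g\,r_{t,\ell_t})\le\sqrt T$, which measures the work spent on the sign.

\paragraph{Detailed Algorithm.}
Algorithm~\ref{alg:train} collects these steps. It draws exactly $T$ examples and returns a kernel expansion with $T$ terms.

\begin{algorithm}[t]
\caption{$f_{T+1}=\textbf{Train}(\PP,T,J)$}
\label{alg:train}
\begin{algorithmic}[1]
\STATE Create empty sketches for $\ell=\ell_0,\dots,J$. Set $S_0=U_0=\kappa_0=\varrho_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Draw $z_t\sim\PP$. Find $\ell_t$ from Eq.~\eqref{eq:mhat} and $a_t$ from Eq.~\eqref{eq:a}.
\STATE Store $(c_t,x_t)$ and $S_t$. \textbf{Insert} $c_t\phi(x_t)$ into every sketch.
\STATE Update $U_t,\kappa_t,\varrho_t$ by Eq.~\eqref{eq:track}.
\ENDFOR
\STATE Return $f_{T+1}=\kappa_T\sum_{t\le T}c_tk(x_t,\cdot)$.
\end{algorithmic}
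\end{algorithm}

\section{Convergence Analysis}

In this section, we bound the error and the cost of ma-SVM. We make one assumption.

\begin{assumption}[Normalization]\label{ass}
$k(x,x)\le1$ for all $x$, and $0\le\epsilon'\le1$.
\end{assumption}

Every bounded kernel can be rescaled in this way. Larger radii are of no interest, because $\epsilon'\ge1$ gives $m_f\ge m_0$ and hence $f_*=0$. Note that $\sup_x|f(x)-f_*(x)|\le\|f-f_*\|$, so our bounds cover inputs chosen by an attacker.

The cost depends on the normalized distance from the hinge, $\mu(z)=\min\{1,|m_*(z)|/C\}$. For $0<s\le1$, define $\Psi(s)$ and the \emph{critical scale} $s_T$ by
\begin{equation}\label{eq:psi}
\Psi(s)=\E\,\frac{s^2}{\max\{\mu(z),s\}},\qquad \Psi(s_T)=\frac1T .
\end{equation}
The function $\Psi$ is continuous and strictly increasing, and $s^2\le\Psi(s)\le s$. Hence $s_T$ is well defined and $T\le s_T^{-2}\le T^2$. We write
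\[
\Xi=\lambda^4+\lambda^2/\epsilon'^2,
\]
omitting the second term if $\epsilon'=0$. In the lemmas and theorems of this section, $O(\cdot)$ hides only absolute constants.

The error splits as
\begin{equation}\label{eq:split}
\|f_{T+1}-f_*\|^2\le2\underbrace{\|f_{T+1}-h_{T+1}\|^2}_{\text{norm tracking}}
+2\underbrace{\|h_{T+1}-f_*\|^2}_{\text{data, sketches and damping}} .
\end{equation}
We state one lemma for each source of error. The proofs are in the appendix.

\subsection{Convergence Analysis on Fixed Precision}

\begin{lemma}[\textbf{Error due to random sketches}]\label{lem:sketch}
Insert $t\le T$ atoms into a sketch with parameter $p$. Suppose that the $i$-th atom has norm at most $i$; it may depend on all earlier randomness. Then the sketch holds $O(\lambda+\sqrt{pt})$ atoms, and the insertions cost $O(t(1+p\lambda))$ in total. Let $V_t$ be the sum of the inserted atoms and $\widetilde V_t$ the value of the sketch. For each fixed $x$, with probability at least $1-2te^{-\lambda/2}$,
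\[
|\widetilde V_t(x)-V_t(x)|\le\sqrt{\lambda^3t^3/(2p)} .
\]
\end{lemma}

\begin{lemma}[\textbf{Error due to norm tracking}]\label{lem:norm}
Let $\epsilon'>0$ and $1\le t\le T$. With probability at least $1-2te^{-\lambda/2}$,
\[
\max\big\{\|f_{t+1}-h_{t+1}\|,\ \big|\varrho_t-\|h_{t+1}\|\big|\big\}\le\frac C{4\sqrt{g(t+1)}} .
\]
\end{lemma}

For $f\in\HH$, let $\bar a_f(z)=\ind\{m_*(z)>0\}+\ind\{m_*(z)=0,\ m_f(z)>0\}$, and put
\[
\Gamma_t=\big(a_t-\bar a_{h_t}(z_t)\big)\big(m_{h_t}(z_t)-m_*(z_t)\big).
\]
Stopping times refer to the history $\mathcal F_t$ of the first $t$ iterations.

\begin{lemma}[\textbf{Error due to random data}]\label{lem:data}
We have $\|f_*\|\le C$. For any adapted coefficients $a_t\in[0,1]$ and any stopping time $\tau\le T$,
\[
\E\Big[\frac{W_\tau}2\|h_{\tau+1}-f_*\|^2+C\sum_{t\le\tau}t\,\Gamma_t\Big]\le10C^2T .
\]
In particular, the exact method satisfies $\E\|h_{T+1}-f_*\|^2\le40C^2/T$.
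\end{lemma}

The next lemma links the error to the work.

\begin{lemma}[\textbf{Error due to damping}]\label{lem:damp}
Let $s=(gT)^{-1/2}$ and $\omega_t=6/(g\max\{\mu(z_t),s\})$. For Algorithm~\ref{alg:train} and any stopping time $\tau\le T$,
\begin{equation}\label{eq:master}
\E\Big[\frac{W_\tau}{2C^2}\|h_{\tau+1}-f_*\|^2+\sum_{t\le\tau}\max\{-2\chi_t,\ \chi_t-3\omega_t\}\Big]\le11T .
\end{equation}
\end{lemma}

The first entry of the maximum bounds the error by the charges, which the algorithm observes. The second bounds the charges by the margins of $f_*$.

\begin{theorem}[\textbf{Convergence in expectation}]\label{thm:fixed}
Let $s=(gT)^{-1/2}$. For every $\PP$, Algorithm~\ref{alg:train} satisfies
\[
\E\|f_{T+1}-f_*\|^2\le\frac{89C^2}T+96C^2\Psi(s),
\]
and its expected cost is $O\big(s^{-2}\,\Xi\,(1+T\Psi(s))\big)$.
\end{theorem}

\begin{remark}
The least $J$ for which $s\le s_T$ gives squared error at most $185C^2/T$ from exactly $T$ examples, at expected cost $O(s_T^{-2}\Xi)$.
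\end{remark}

\subsection{Convergence Analysis on Adaptive Precision}

The scale $s_T$ depends on the unknown optimum. Algorithm~\ref{alg:adapt} finds a sufficient precision from the charges. It uses a majority of independent runs, so that selecting a cheap run increases the expected error by only a constant factor.

\begin{algorithm}[t]
\caption{$f=\textbf{ma-SVM}(\PP,T)$}
\label{alg:adapt}
\begin{algorithmic}[1]
\STATE Set $K=2\lceil\log_2\lambda\rceil$.
\FOR{$J=0,1,\dots$ as long as $4^JK\Xi\le T$}
\STATE Make $K$ independent runs of \textbf{Train}$(\PP,T,J)$. Abandon a run once $\sum_{i\le t}\chi_i>240T$.
\STATE If at least $K/2$ runs are not abandoned, return the output of the first such run.
\ENDFOR
\STATE Return the iterate $h_{T+1}$ of an independent run of the exact method.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Convergence in expectation at adaptive cost}]\label{thm:adaptive}
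Under Assumption~\ref{ass}, for every $\PP$ and every $T\ge2$, the output of Algorithm~\ref{alg:adapt} satisfies
\[
\E\sup_x|f(x)-f_*(x)|^2\le\E\|f-f_*\|^2=O(C^2/T).
\]
Its cost is always $O(T^2)$, and its expected cost is $O(s_T^{-2}\,\Xi\log\lambda)$.
\end{theorem}

We say that $\PP$ has \emph{margin exponent} $\alpha\in[0,1]$ with constant $L\ge1$ if
\begin{equation}\label{eq:margin}
\PP(\mu(z)\le u)\le Lu^\alpha\qquad(0<u\le1).
\end{equation}
This has the form of the condition of \citet{mammen}, but it concerns the slack of $f_*$ and not the label noise. It always holds with $\alpha=0$. It holds with $\alpha=1$ if the scalar variable $m_*(z)$ has a bounded density near zero.

\begin{corollary}\label{cor}
If Eq.~\eqref{eq:margin} holds for $T^{-1/(1+\alpha)}\le u\le1$, then
\[
s_T^{-2}\le L^2(1+\ln T)^2\,T^{2/(1+\alpha)} .
\]
For fixed $L$ and $\epsilon'$, Algorithm~\ref{alg:adapt} therefore reaches squared error $O(C^2/T)$ at expected cost $\widetilde O(T^{2/(1+\alpha)})$. If $L$ and $\alpha$ are known, one run of Algorithm~\ref{alg:train} does so as well.
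\end{corollary}

\begin{remark}\label{rem:sample}
The corollary allows a fraction of order $T^{-\alpha/(1+\alpha)}$ of a finite training set to lie exactly on the hinge. The condition may also be placed on the population. Suppose that $n$ independent examples come from a distribution satisfying Eq.~\eqref{eq:margin} with known $L$ and $\alpha$. One pass over them is a run with $T=n$. Its output is within expected squared distance $O(C^2/n)$ of both the population minimizer and the minimizer of the training objective. For $\alpha=1$, the pass has expected cost $\widetilde O(n)$.
\end{remark}

\section{Lower Bound}

In this section, we show that the exponent in Corollary~\ref{cor} is optimal. A \emph{kernel-query algorithm} draws examples, sees their labels, and adaptively asks for values $k(x_i,x_j)$. It may be randomized. It halts almost surely and returns a linear combination of the $\phi(x_i)$ for the examples it drew. Only kernel evaluations are counted. Algorithms~\ref{alg:train} and~\ref{alg:adapt} are of this kind.

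\begin{theorem}[\textbf{Necessary number of kernel evaluations}]\label{thm:lower}
Let $k$ be a Gaussian kernel, $b=0$, $0\le\epsilon'<1$ and $C\ge8/(1-\epsilon')^2$. There are $c>0$ and $L\ge1$, depending only on $C$ and $\epsilon'$, such that the following holds for all $\alpha\in[0,1]$ and $T\ge2$. There is a finite family of finitely supported distributions on some $\mathbb R^d$, all satisfying Eq.~\eqref{eq:margin}, with this property: if a kernel-query algorithm makes at most $cT^{2/(1+\alpha)}$ evaluations in expectation on every member, then on some member
\[
\E\|f-f_*\|^2\ge\E\sup_x|f(x)-f_*(x)|^2\ge c/T .
\]
\end{theorem}

\begin{remark}
On the same distributions, Algorithm~\ref{alg:adapt} with a constant multiple of $T$ as its horizon has error below $c/T$. So the query complexity under margin exponent $\alpha$ is $T^{2/(1+\alpha)}$ up to logarithms. The lower bound concerns the uniform error, and it does not apply to algorithms that read the coordinates of the inputs.
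\end{remark}

\section{Conclusion}

We have shown that the cost of the $O(1/T)$ rate in adversarial training of kernel SVM is governed by the mass near the hinge at the optimum. The cost ranges from quadratic to nearly linear, and ma-SVM attains the optimal exponent without knowing it. The results are theoretical, and we report no experiments. The constants, the logarithms and the factor $\epsilon'^{-2}$ have not been optimized.

\appendix
\section{Detailed Proof of Convergence Rate}

We use $e^{-\lambda/2}=1/(64T^3)$, $1+\log_2T\le\lambda/4$, and
\begin{equation}\label{eq:W}
t^{3/2}/W_t\le2/\sqrt{t+1}.
\end{equation}
We also use $\|v_t\|\le C$ and $0\le\beta_t\le C\epsilon'$. Both $h_{t+1}$ and $f_{t+1}$ are multiples of $v_t$ with factors in $[0,1]$.

\subsection{Convergence Analysis on Fixed Precision}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
\textbf{Step 1: size and cost.}
Call one pass through the while loop a \emph{halving}. The times of the halvings, and hence their parameters $\Lambda$, are deterministic. Since $n_j\le n_{j+1}$, every $B_j$ holds fewer than $2n_j$ atoms after each insertion. At most $t2^{-j}$ atoms have entered $B_j$ by time $t$, and each has norm at most $2^jt$. So at most $\lambda/4$ buffers are used, and $B_j$ is halved at most $t2^{-j}/(2n_j)$ times. The number of stored atoms is at most
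\[
\sum_{j\le\log_2t}\big(2+\min\{2p2^j,\,t2^{-j}\}\big)=O(\lambda+\sqrt{pt}).
\]
A halving of $B_j$ costs $O(n_j^2)$. The total cost is $O(\sum_jt2^{-j}n_j)=O(t(1+p\lambda))$.

\textbf{Step 2: one halving.}
Condition on the history before a halving. Then the $d_i$ are fixed and $\|d_i\|^2\le\Lambda/\lambda\le\Lambda$. The halving adds $e_{n_j}$ to the value of the sketch. Let $E_i$ be the event that none of the first $i$ means needs clipping. We claim that
\begin{equation}\label{eq:mgf}
\E\big[\ind_{E_i}\exp\ip\theta{e_i}\big]\le\exp(\Lambda\|\theta\|^2/2)\qquad\text{for all }\theta\in\HH .
\end{equation}
This is clear for $i=0$. The event $E_i\subseteq E_{i-1}$ is determined before $\eta_i$ is drawn. Put $\theta'=\theta-\ip\theta{d_i}d_i/\Lambda$. By Hoeffding's lemma, the left side of Eq.~\eqref{eq:mgf} is at most
\[
\exp(\ip\theta{d_i}^2/2)\,\E\big[\ind_{E_{i-1}}\exp\ip{\theta'}{e_{i-1}}\big].
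\]
Since $\Lambda\|\theta'\|^2\le\Lambda\|\theta\|^2-\ip\theta{d_i}^2$, the claim follows by induction. A Chernoff bound in the direction $d_i$ now gives
\[
\Pr(E_{i-1}\setminus E_i)=\Pr\big(E_{i-1},\ |\ip{e_{i-1}}{d_i}|>\Lambda\big)\le2e^{-\lambda/2}.
\]

\textbf{Step 3: all halvings.}
Each sign reduces the number of atoms by one, so at most $t-1$ signs are drawn. The event $E$ that no clipping occurs has probability at least $1-2(t-1)e^{-\lambda/2}$. The parameters $\Lambda$ of all halvings sum to at most
\[
\sum_{j\le\log_2t}\frac t{2p4^j}\,4^{j+1}\lambda t^2\le\frac{\lambda^2t^3}{2p}=:\Sigma .
\]
Applying Eq.~\eqref{eq:mgf} conditionally, from the last halving to the first, gives
$\E[\ind_E\exp\ip\theta{\widetilde V_t-V_t}]\le\exp(\Sigma\|\theta\|^2/2)$.
Take $\theta$ proportional to $\phi(x)$. Then $\Pr(E,\ |\widetilde V_t(x)-V_t(x)|>\sqrt{\lambda\Sigma})\le2e^{-\lambda/2}$, which completes the proof.
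\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $\xi_1=0$ and $\xi_i=2c_i(Y_i-V_{i-1}(x_i)/S_{i-1})$ for $i\ge2$, and put $X_j=\sum_{i\le j}\xi_i$. Given everything that precedes the index draws of iteration $i$, the variable $Y_i$ is an average of $M$ independent variables in $[-1,1]$ with mean $V_{i-1}(x_i)/S_{i-1}$. So $\xi_i$ is conditionally centered and sub-Gaussian with variance proxy $4i^2/M$. By Chernoff and union bounds,
\[
\max_{j\le t}|X_j|\le2\sqrt{\lambda t^3/M}\le\frac{\epsilon't^{3/2}}{8\sqrt g}
\]
with probability at least $1-2te^{-\lambda/2}$. On this event, Eqs.~\eqref{eq:normrec} and~\eqref{eq:track} give
\[
\big|U_t-\|V_t\|^2\big|=\Big|\sum_{i\le t}S_{i-1}\xi_i\Big|=\Big|\sum_{j<t}|c_j|(X_t-X_j)\Big|\le\frac{\epsilon'S_t\,t^{3/2}}{4\sqrt g}.
\]
Let $\nu_t=\max\{\|V_t\|,\epsilon'S_t\}$. We have $|\hat\nu_t^2-\nu_t^2|\le|U_t-\|V_t\|^2|$ and $\hat\nu_t+\nu_t\ge2\epsilon'S_t$. Hence $|\hat\nu_t-\nu_t|\le t^{3/2}/(8\sqrt g)$. By Eq.~\eqref{eq:h},
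\[
h_{t+1}=\frac C{W_t}\Big(1-\frac{\epsilon'S_t}{\nu_t}\Big)V_t,\qquad \|h_{t+1}\|=\frac C{W_t}(\nu_t-\epsilon'S_t).
\]
Since $\epsilon'S_t\|V_t\|\le\hat\nu_t\nu_t$, both errors in the lemma are at most $C|\hat\nu_t-\nu_t|/W_t$. Now apply Eq.~\eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
We work in $\HH\times\mathbb R$. Put $w(f)=(f,-\|f\|)$, $w_*=w(f_*)$ and $\psi(z)=(y\phi(x),\epsilon')$. Then $m_f(z)=1-yb-\ip{w(f)}{\psi(z)}$.

\textbf{Step 1: optimality.}
For $f\in\HH$ and $u\in[0,1]$, convexity of the norm gives
\[
R(f_*)\le R((1-u)f_*+uf)\le\tfrac14\|(1-u)w_*+uw(f)\|^2+C\,\E[(1-u)m_*+um_f]_+ ,
\]
with equality at $u=0$. The right derivative of the last expression at $0$ is therefore nonnegative. By dominated convergence,
\begin{equation}\label{eq:opt}
\tfrac12\ip{w_*}{w(f)-w_*}+C\,\E[\bar a_f(m_f-m_*)]\ge0 .
\end{equation}
For $f=0$, this gives $\|f_*\|^2\le C\,\E[\bar a_0\,(yf_*(x)-\epsilon'\|f_*\|)]\le C\|f_*\|$.

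\textbf{Step 2: the potential.}
Let $\theta_t=(v_t,\beta_t)$ and $w_t=w(h_{t+1})$, and define
\[
D_t=\tfrac14\|w_t\|^2-\ip{\theta_t}{w_*}+\tfrac14\|w_*\|^2
=\tfrac12\|h_{t+1}-f_*\|^2+\beta_t\|f_*\|-\ip{v_t-h_{t+1}}{f_*}.
\]
Since $\|v_t-h_{t+1}\|\le\beta_t$, we have $D_t\ge\frac12\|h_{t+1}-f_*\|^2$. With $\gamma_t=2/(t+1)$,
\[
\theta_t=\theta_{t-1}+\gamma_t\Delta_t,\qquad\Delta_t=Ca_t\psi(z_t)-\theta_{t-1},\qquad\|\Delta_t\|^2\le4C^2+C^2\epsilon'^2\le5C^2 .
\]
The projection of $\theta_t$ onto the cone $\{(v,\beta):\|v\|\le\beta\}$ is $\theta_t-w_t/2$. So $\frac14\|w_t\|^2$ is the squared distance from $\theta_t$ to the cone. As $\theta_{t-1}-w_{t-1}/2$ lies in the cone, $\frac14\|w_t\|^2\le\|w_{t-1}/2+\gamma_t\Delta_t\|^2$. Therefore
\begin{equation}\label{eq:step}
D_t\le D_{t-1}+\gamma_t\ip{w_{t-1}-w_*}{\Delta_t}+5C^2\gamma_t^2 .
\end{equation}

\textbf{Step 3: the recursion.}
Write $w=w_{t-1}=w(h_t)$. By Eq.~\eqref{eq:h}, $\ip w{\theta_{t-1}}=\|h_t\|^2=\frac12\|w\|^2$. Hence
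\begin{align*}
\ip{w-w_*}{\theta_{t-1}}&=D_{t-1}+\tfrac14\|w\|^2-\tfrac14\|w_*\|^2\ge D_{t-1}+\tfrac12\ip{w_*}{w-w_*}\\
&\ge D_{t-1}-C\,\E\big[\bar a_{h_t}(z_t)(m_{h_t}(z_t)-m_*(z_t))\mid\mathcal F_{t-1}\big],
\end{align*}
where the last step is Eq.~\eqref{eq:opt}. Also $\ip{w-w_*}{\psi(z_t)}=m_*(z_t)-m_{h_t}(z_t)$. Substituting into Eq.~\eqref{eq:step} yields
\[
\E[D_t+C\gamma_t\Gamma_t\mid\mathcal F_{t-1}]\le(1-\gamma_t)D_{t-1}+5C^2\gamma_t^2 .
\]
We have $W_t(1-\gamma_t)=W_{t-1}$, $W_t\gamma_t=t$ and $W_t\gamma_t^2\le2$. So
$W_tD_t+C\sum_{i\le t}i\,\Gamma_i-10C^2t$, for $t\le T$, is a bounded supermartingale starting at $0$. Optional stopping proves the inequality. For the exact method, $a_t$ and $\bar a_{h_t}(z_t)$ are subgradients of $[\cdot]_+$ at $m_{h_t}(z_t)$ and $m_*(z_t)$. Thus $\Gamma_t\ge0$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:damp}]
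\textbf{Step 1: accuracy of the estimates.}
Let $G_t$ be the event that $|\hat m_{t,\ell}-m_{h_t}(z_t)|\le Cr_{t,\ell}$ for every level $\ell$. The event $G_1$ is certain. For $t\ge2$, the point $x_t$ is independent of $\mathcal F_{t-1}$, so Lemma~\ref{lem:sketch} applies to it at time $t-1$. By the choice of $p_\ell$ and Eq.~\eqref{eq:W}, its conclusion implies
\[
\kappa_{t-1}\big|\widetilde V^\ell_{t-1}(x_t)-V_{t-1}(x_t)\big|\le\frac C{W_{t-1}}\cdot\frac{2^{-\ell}(t-1)^{3/2}}4\le\frac{Cr_{t,\ell}}2 .
\]
The two errors in Lemma~\ref{lem:norm} add at most $Cr_{t,J}/2\le Cr_{t,\ell}/2$, and they play no role if $\epsilon'=0$. There are at most $2T$ levels, so
\[
\Pr(G_t^c)\le(2T+1)\,2Te^{-\lambda/2}\le1/(5T).
\]

\textbf{Step 2: one update.}
Assume $G_t$. Write $m=m_{h_t}(z_t)$, $m_*=m_*(z_t)$, $\bar a=\bar a_{h_t}(z_t)$, $r=r_{t,\ell_t}$ and $q=q_t$. If $\ell_t<J$, then $\hat m_{t,\ell_t}$ has the sign of $m$. If $\ell_t=J$, then $q=1$ and $a_t=1/2$. In both cases,
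\[
(a_t-\bar a)m\ge a_tm-[m]_+=-q^2|m|/2 .
\]
Since $\bar a\in\{0,1\}$ is a subgradient of $[\cdot]_+$ at $m_*$, we also have
$-(a_t-\bar a)m_*=|a_t-\bar a|\,|m_*|\ge q^2|m_*|/2$.
Adding these bounds and using $tq^2=\chi_t/r$, we obtain
\begin{equation}\label{eq:key}
t\,\Gamma_t\ge\frac{\chi_t}{2r}\big(|m_*|-|m|\big).
\end{equation}

If $\ell_t>\ell_0$, the test did not stop at level $\ell_t-1$, so $|m|\le2Cr_{t,\ell_t-1}=4Cr$. If $\ell_t=\ell_0$, then $r\ge1$ and $|m-m_*|\le2\|h_t-f_*\|\le4C\le4Cr$. In either case, Eq.~\eqref{eq:key} gives $t\Gamma_t\ge-2C\chi_t$.

Suppose that $\mu(z_t)\ge6r$. Then $r<1$, so $\ell_t>\ell_0$ and $|m|\le4Cr$, whereas $|m_*|\ge6Cr$. Now Eq.~\eqref{eq:key} gives $t\Gamma_t\ge C\chi_t$. Suppose instead that $\mu(z_t)<6r$. Since $s\le r$, we get $\max\{\mu(z_t),s\}\le6r$ and hence $\chi_t\le\omega_t$. Then $t\Gamma_t\ge-2C\chi_t\ge C(\chi_t-3\omega_t)$.

\textbf{Step 3: summation.}
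Outside $G_t$, we still have $t\Gamma_t\ge-4CT$ and $\chi_t\le T$. So in all cases
\[
t\,\Gamma_t/C\ge\max\{-2\chi_t,\ \chi_t-3\omega_t\}-5T\,\ind_{G_t^c}.
\]
Insert this into Lemma~\ref{lem:data} and use $\sum_{t\le T}5T\Pr(G_t^c)\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Since $1/g=Ts^2$, we have $\E\omega_t=6T\Psi(s)$. The maximum in Eq.~\eqref{eq:master} is at least $\frac13(-2\chi_t)+\frac23(\chi_t-3\omega_t)=-2\omega_t$. Taking $\tau=T$ gives
\[
\E\|h_{T+1}-f_*\|^2\le44C^2/T+48C^2\Psi(s).
\]
By Lemma~\ref{lem:norm} and the bound $\|f_{T+1}-h_{T+1}\|\le C$,
\begin{equation}\label{eq:fh}
\E\|f_{T+1}-h_{T+1}\|^2\le\frac{C^2}{16T}+2TC^2e^{-\lambda/2}\le\frac{C^2}{8T}.
\end{equation}
Eq.~\eqref{eq:split} now proves the error bound. Keeping only the second entry of the maximum in Eq.~\eqref{eq:master} gives
\begin{equation}\label{eq:charges}
\E\sum_{t\le T}\chi_t\le T\big(11+18T\Psi(s)\big).
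\end{equation}

It remains to count the work. By Lemma~\ref{lem:sketch}, all insertions cost $O(\sum_\ell T(1+p_\ell\lambda))=O(gT\lambda^4)$. Norm tracking costs $O(TM\lambda)$, since an index is drawn by binary search in $S_1,\dots,S_{t-1}$. The sign test of iteration $t$ costs
\[
\sum_{\ell\le\ell_t}O\big(\lambda+\lambda^{3/2}2^\ell\sqrt t\big)=O(\lambda^2+\lambda^{3/2}g\chi_t).
\]
So a run stopped at any time $\tau\le T$ costs
\begin{equation}\label{eq:cost}
O\Big(gT\Xi+\lambda^{3/2}g\sum_{t\le\tau}\chi_t\Big).
\end{equation}
Combine this with Eq.~\eqref{eq:charges} and $gT=s^{-2}$.
\end{proof}

\subsection{Convergence Analysis on Adaptive Precision}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
\textbf{Step 1: one run.}
Fix $J$. Let $A$ be the event that a run is not abandoned, and let $\pi_J=\Pr(A)$. Let $\tau$ be the last iteration of the run. Then $\sum_{t\le\tau}\chi_t\le241T$, and $\tau=T$ on $A$. The first entry of the maximum in Eq.~\eqref{eq:master} gives
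\[
\frac{W_T}{2C^2}\,\E\big[\ind_A\|h_{T+1}-f_*\|^2\big]\le493T .
\]
By Eqs.~\eqref{eq:split} and~\eqref{eq:fh}, $\E[\ind_A\|f_{T+1}-f_*\|^2]\le4000C^2/T$, whatever $J$ is.

\textbf{Step 2: selection.}
Let $P_J$ be the probability that the algorithm returns in stage $J$ of its loop. Given which runs of that stage are abandoned, the returned run has the law of one run conditioned on $A$. With Lemma~\ref{lem:data} for the exact method, we get
\[
\E\|f-f_*\|^2\le\frac{40C^2}T+\frac{4000C^2}T\sum_{J:\,\pi_J>0}\frac{P_J}{\pi_J}.
\]
The stages with $\pi_J\ge1/16$ contribute at most $16$ to the sum. For every other stage, $P_J\le2^K\pi_J^{K/2}$, so $P_J/\pi_J\le16\cdot2^{-K}$. There are at most $\lambda\le2^K$ stages. Hence the sum is at most $32$.

\textbf{Step 3: cost.}
By Eq.~\eqref{eq:cost}, stage $J$ costs $O(4^JTK\Xi)$. Regard the exact method as a last stage, indexed by the first $J$ with $4^JK\Xi>T$. Its cost $O(T^2)$ obeys the same bound. The earlier stages cost $O(T^2)$ in total, by the loop condition.

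Let $J_*$ be the least $J\ge0$ with $4^JT\ge s_T^{-2}$. Then $4^{J_*}T\le4s_T^{-2}$. In a stage of the loop with $J\ge J_*$, Eq.~\eqref{eq:charges} bounds the expected total charge by $29T$. Markov's inequality gives $1-\pi_J\le1/8$. As $K\ge8$, the stage fails to return with probability at most $2^K8^{-K/2}\le1/16$. The expected cost is therefore
\[
O\Big(4^{J_*}TK\Xi\sum_{i\ge0}4^i16^{-i}\Big)=O(s_T^{-2}K\Xi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor} and Remark~\ref{rem:sample}]
Let $s=T^{-1/(1+\alpha)}$. Then
\[
\Psi(s)=s^2\Big(1+\int_s^1\frac{\PP(\mu\le u)}{u^2}\,du\Big)\le s^2+Ls^{1+\alpha}\ln\frac1s\le\frac{L(1+\ln T)}T .
\]
From the definition, $\Psi(us)\le u\Psi(s)$ for $0<u\le1$. Hence $s_T\ge s/(L(1+\ln T))$. Apply Theorem~\ref{thm:adaptive}, or apply Theorem~\ref{thm:fixed} with the least $J$ such that
$4^JT\ge\min\{T^2,\ L^2(1+\ln T)^2s^{-2}\}$.

For the remark, we use the stability argument of \citet{bousquet}. Let $\hat f$ minimize the training objective $R_n$. The loss $C[m_f(z)]_+$ is $2C$-Lipschitz in $f$, and $R_n$ is $1$-strongly convex. So replacing one example moves $\hat f$ by at most $4C/n$. Exchanging a training example with an independent one gives $\E[R(\hat f)-R_n(\hat f)]\le8C^2/n$. Since $\E R_n(\hat f)\le R(f_*)$, strong convexity of $R$ yields $\E\|\hat f-f_*\|^2\le16C^2/n$. The triangle inequality finishes the proof.
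\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\rho=(1+\epsilon')/2$. After scaling the inputs, we may take $k(x,x')=\rho^{\|x-x'\|^2}$. Put
\[
s=T^{-1/(1+\alpha)},\qquad N=\lceil N_0s^{\alpha-1}\rceil,\qquad\delta=\delta_0s^\alpha,
\]
where the large constant $N_0$ and the small constant $\delta_0\le1/2$ are fixed in Step 2. Then $\delta/N\asymp s$ and $\delta^2/N\asymp1/T$. In this proof, implied constants depend only on $C$ and $\epsilon'$.

\textbf{Step 1: the distributions.}
Let $u_1,\dots,u_N,u_1',\dots,u_N'$ be an orthonormal basis of $\mathbb R^{2N}$, and let $w_j=(u_j+u_j')/2$. Define $p$ by $p=(1-p)\delta\sqrt\rho$, so that $p\le\delta$ and $p\asymp\delta$. For $\sigma\in\{\pm1\}^N$, an example from $\PP_\sigma$ has label $+1$, a uniform \emph{block} $j\in\{1,\dots,N\}$, and an independent \emph{type}:
\begin{itemize}
\item \emph{origin}, with probability $1-\pi$: here $x=0$;
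\item \emph{bulk}, with probability $\pi(1-p)$: here $x=\xi u_j$, where the sign $\xi$ has mean $\delta\sigma_j$;
\item \emph{probe}, with probability $\pi p$: here $x=\xi w_j$, where the sign $\xi$ is uniform.
\end{itemize}
The number $\pi\in(0,1)$ is chosen below and does not depend on $\sigma$.

\textbf{Step 2: the optimum.}
Let $a(x)=1$ at the bulk points and at the probes $-\sigma_jw_j$, and let $a(x)=0$ elsewhere. Then $\E[a(x)]=\pi A$ and $\E[a(x)\phi(x)]=\pi v$, where $A=1-p/2$ and
\[
v=\frac1N\sum_{j=1}^N\Big[(1-p)\sum_{\xi=\pm1}\frac{1+\delta\sigma_j\xi}2\,\phi(\xi u_j)+\frac p2\,\phi(-\sigma_jw_j)\Big].
\]
Points of different blocks are orthogonal. Within a block, $\|u_j-w_j\|^2=1/2$, $\|u_j+w_j\|^2=5/2$ and $\|2w_j\|^2=2$. Therefore
\[
v(\sigma_jw_j)-v(-\sigma_jw_j)=\frac{1-\rho^2}N\Big[(1-p)\delta\sqrt\rho-\frac p2\Big]=\frac{p(1-\rho^2)}{2N}.
\]
Let $H=(v(w_j)+v(-w_j))/2$. Reflections and permutations of blocks are isometries, so $H$ and $\|v\|$ depend on neither $j$ nor $\sigma$. Up to errors $O(\delta+1/N)$,
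\[
v(\pm u_j)=\rho^2,\qquad H=\rho^{3/2},\qquad v(0)=\rho,\qquad\|v\|=\rho,\qquad A=1 .
\]
Define $\kappa$ and $\pi$ by
\[
\kappa=\frac1{H-\epsilon'\|v\|}=\pi C\Big(1-\frac{\epsilon'A}{\|v\|}\Big).
\]
As $\delta+1/N\to0$, the number $\kappa$ has a positive limit, and $\pi C$ tends to
$[(\rho-\epsilon')(\sqrt\rho-\epsilon')]^{-1}\le4/(1-\epsilon')^2\le C/2$.
Fix $N_0$ and $\delta_0$ so that $0<\pi<1$, $\kappa\asymp1$, and both $H-v(\pm u_j)$ and $v(0)-H$ exceed a positive constant.

The slack of $\kappa v$ at $x$ equals $\kappa(H-v(x))$. On the support, it is positive where $a=1$ and negative where $a=0$. Hence the inequality
\[
R(f)\ge\tfrac12\|f\|^2+C\,\E[a\,m_f]=\tfrac12\|f\|^2+\pi C\big(A-\ip vf+\epsilon'A\|f\|\big),
\]
which holds for all $f$, is an equality at $f=\kappa v$. The right side is minimized at $\kappa v$. So $f_*=\kappa v$.

It follows that, for some constant $c_1\in(0,1]$, we have $\mu\ge c_1s$ at the probes and $\mu\ge c_1$ on the rest of the support. The probes have mass at most $\delta\le s^\alpha$. Considering the ranges $u<c_1s$, $c_1s\le u<c_1$ and $u\ge c_1$ shows that Eq.~\eqref{eq:margin} holds with $L=1/c_1$.

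\textbf{Step 3: few signs are observed.}
Suppose that the algorithm makes at most $Q$ queries in expectation under every $\PP_\sigma$. We may assume that each query involves two distinct draws. We give the algorithm the type of every example, and we answer a query by saying whether the two blocks agree. If they agree, we \emph{disclose} the block and the sign of both examples. We also disclose an example once it has taken part in at least $N/2$ queries. This information determines the requested kernel value, because points of different blocks are orthogonal and their types give their norms.

Fix $\sigma$ and condition on the history. The signs of undisclosed examples have not influenced it. Their blocks are therefore uniform among the assignments consistent with the negative answers so far. An undisclosed example has taken part in fewer than $N/2$ queries. Given all other blocks, its own block is thus uniform on at least $N/2$ values. So a query that involves it finds agreement with probability at most $2/N$. Agreements therefore disclose at most $4Q/N$ examples in expectation. The participation rule discloses at most $4Q/N$ more. If $n_j$ is the number of disclosed bulk examples in block $j$, then
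\begin{equation}\label{eq:disclosed}
\E_\sigma\sum_jn_j\le8Q/N .
\end{equation}

Let $\mathcal S$ consist of the random seed of the algorithm, all types, all blocks and all probe signs. Its law does not depend on $\sigma$. Given $\mathcal S$, the bulk signs are independent, and the execution is determined by those that are disclosed. Let $\mathcal L_\sigma$ be the joint law of $\mathcal S$ and the sequence of disclosed bulk signs. Let $\sigma^j$ be $\sigma$ with coordinate $j$ reversed. The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathcal L_\sigma\,\|\,\mathcal L_{\sigma^j})=\delta\ln\frac{1+\delta}{1-\delta}\;\E_\sigma n_j\le3\delta^2\,\E_\sigma n_j .
\]
By Pinsker's inequality, Jensen's inequality and Eq.~\eqref{eq:disclosed}, the total variation distance between $\mathcal L_\sigma$ and $\mathcal L_{\sigma^j}$, averaged over $\sigma$ and $j$, is at most $\sqrt{12\delta^2Q/N^2}$. This is at most $1/2$ provided that
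\begin{equation}\label{eq:Q}
Q\le N^2/(48\delta^2)\asymp T^{2/(1+\alpha)} .
\end{equation}

\textbf{Step 4: the error.}
Assume Eq.~\eqref{eq:Q}. In the output $f$, let $Z_j$ be the total coefficient of $\phi(w_j)$ minus that of $\phi(-w_j)$. It is determined by $\mathcal S$ and the disclosed bulk signs. The corresponding quantity for $f_*$ is $Z_j^*=-\zeta\sigma_j$, where $\zeta=\kappa p/(2N)$. Thus $|Z_j-Z_j^*|\ge\zeta$ whenever $\sigma_jZ_j\ge0$. Moreover,
\[
\Pr\nolimits_\sigma(\sigma_jZ_j\ge0)+\Pr\nolimits_{\sigma^j}(-\sigma_jZ_j\ge0)\ge1-\mathrm{TV}(\mathcal L_\sigma,\mathcal L_{\sigma^j}).
\]
Averaging over $\sigma$ and $j$, we find a $\sigma$ with $\E_\sigma\sum_j|Z_j-Z_j^*|\ge N\zeta/4$.

Choose signs $\varsigma_j$ with $\varsigma_j(Z_j-Z_j^*)=|Z_j-Z_j^*|$, and put $x=N^{-1/2}\sum_j\varsigma_ju_j'$. The origin and the bulk points are equally far from $x$ and $-x$, while $\|x-\xi w_j\|^2=3/2-\xi\varsigma_j/\sqrt N$. Hence
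\[
(f-f_*)(x)-(f-f_*)(-x)=\rho^{3/2}\big(\rho^{-1/\sqrt N}-\rho^{1/\sqrt N}\big)\sum_j|Z_j-Z_j^*| .
\]
The factor in parentheses is at least $2\ln(1/\rho)/\sqrt N$. So
\[
\E_\sigma\sup_x|f(x)-f_*(x)|\ge\tfrac14\rho^{3/2}\ln(1/\rho)\sqrt N\,\zeta\asymp\delta/\sqrt N\asymp T^{-1/2}.
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Alweiss et~al.(2021)]{alweiss} R.~Alweiss, Y.~P. Liu and M.~Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
\bibitem[Biggio et~al.(2013)]{biggio} B.~Biggio et al. Evasion attacks against machine learning at test time. \emph{ECML PKDD}, 2013.
\bibitem[Bousquet and Elisseeff(2002)]{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR} 2, 2002.
\bibitem[Broadie et~al.(2011)]{broadie} M.~Broadie, Y.~Du and C.~Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Science} 57, 2011.
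\bibitem[Cesa-Bianchi et~al.(2015)]{cesa} N.~Cesa-Bianchi, Y.~Mansour and O.~Shamir. On the complexity of learning with kernels. \emph{COLT}, 2015.
\bibitem[Chen and Mangasarian(1996)]{mangasarian} C.~Chen and O.~L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. \emph{Computational Optimization and Applications} 5, 1996.
\bibitem[Chen et~al.(2026)]{chen} Z.~Chen, H.~Kanagawa, F.-X. Briol, C.~J. Oates and L.~Mackey. Thinned mean field Langevin dynamics. arXiv:2605.28589, 2026.
\bibitem[Cr\'epey et~al.(2024)]{crepey} S.~Cr\'epey, N.~Frikha, A.~Louzi and J.~Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531, 2024.
\bibitem[Dai et~al.(2014)]{dai} B.~Dai, B.~Xie, N.~He, Y.~Liang, A.~Raj, M.-F. Balcan and L.~Song. Scalable kernel methods via doubly stochastic gradients. \emph{NeurIPS}, 2014.
\bibitem[Della~Vecchia et~al.(2020)]{dellavecchia} A.~Della Vecchia, E.~De Vito, J.~Mourtada and L.~Rosasco. The Nystr\"om method for convex loss functions. arXiv:2006.10016, 2020.
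\bibitem[Dwivedi and Mackey(2021)]{dwivedi} R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{COLT}, 2021.
\bibitem[Fernandez et~al.(2019)]{fernandez} M.~Fernandez, D.~P. Woodruff and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394, 2019.
\bibitem[Goodfellow et~al.(2015)]{goodfellow} I.~Goodfellow, J.~Shlens and C.~Szegedy. Explaining and harnessing adversarial examples. \emph{ICLR}, 2015.
\bibitem[Madry et~al.(2018)]{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem[Mammen and Tsybakov(1999)]{mammen} E.~Mammen and A.~B. Tsybakov. Smooth discrimination analysis. \emph{Annals of Statistics} 27, 1999.
\bibitem[Nesterov(2009)]{nesterov} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming} 120, 2009.
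\bibitem[Pelossof and Ying(2011)]{pelossof} R.~Pelossof and Z.~Ying. Rapid learning with stochastic focus of attention. arXiv:1105.0382, 2011.
\bibitem[Rakhlin et~al.(2012)]{rakhlin} A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012.
\bibitem[Ribeiro et~al.(2025)]{ribeiro} A.~H. Ribeiro, D.~V\"avinggren, D.~Zachariah, T.~B. Sch\"on and F.~Bach. Kernel learning with adversarial features: numerical efficiency and adaptive regularization. \emph{NeurIPS}, 2025.
\bibitem[Shalev-Shwartz et~al.(2011)]{pegasos} S.~Shalev-Shwartz, Y.~Singer, N.~Srebro and A.~Cotter. Pegasos: primal estimated sub-gradient solver for SVM. \emph{Mathematical Programming} 127, 2011.
\bibitem[Shetty et~al.(2022)]{shetty} A.~Shetty, R.~Dwivedi and L.~Mackey. Distribution compression in near-linear time. \emph{ICLR}, 2022.
\bibitem[Sun et~al.(2018)]{sun} Y.~Sun, A.~Gilbert and A.~Tewari. But how does it work in theory? Linear SVM with random features. \emph{NeurIPS}, 2018.
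\bibitem[Wu et~al.(2021)]{wu} H.~Wu, Z.~Hu and B.~Gu. Fast and scalable adversarial training of kernel SVM via doubly stochastic gradients. \emph{AAAI}, 2021. arXiv:2107.09937.
\bibitem[Xiao(2010)]{xiao} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{JMLR} 11, 2010.
\bibitem[Xu et~al.(2009)]{xu} H.~Xu, C.~Caramanis and S.~Mannor. Robustness and regularization of support vector machines. \emph{JMLR} 10, 2009.
\bibitem[Yadav et~al.(2026)]{yadav} R.~K. Yadav, T.~Ghosh, S.~Ahir, P.~Pandit and A.~Bhagoji. Adversarial robustness of kernel machines: a comprehensive analysis. arXiv:2611.07474, 2026.
\end{thebibliography}
\end{document}
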